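# Limits of Decision Tree Extraction from Linear and ReLU Actors in IBMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Bounding Markov Decision Processes (IBMDPs) let one train an arbitrary actor and then unfold it into a Decision Tree (DT). Kohler, Akrour and Preux (2023) prove guarantees for this approach with tabular actors and a maximum depth. We show that when both restrictions are dropped, no algorithm can tell whether the unfolding ends. Our actors have rational weights and are evaluated exactly.

With midpoint splits, the question is undecidable for *linear* actors on a fixed number of features. For ReLU actors, it is undecidable with three features and any number of thresholds. It is also undecidable with two features, quartile thresholds and a prescribed tie-breaking order. In contrast, it is decidable with at most two features and midpoint splits. This classifies ReLU actors on all dyadic threshold grids with at least two features. In the undecidable cases, no computable choice of maximum depth preserves every finite tree.

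## 1. Introduction

A DT can be audited in ways that a neural network cannot. Several explanation queries that are hard for networks are easy for trees (Barceló et al., 2020), and tree controllers can be formally verified (Bastani et al., 2018). It is therefore attractive to optimize a network and deliver a tree.

The IBMDP of Topin et al. (2021) is designed for this purpose. The actor sees only lower and upper bounds on the features of a hidden input. At each step it either refines a bound or makes a prediction. Querying the actor recursively on both outcomes of each refinement produces a tree that behaves exactly like the actor.

This tree may be infinite. Kohler et al. (2023) point out the possibility in their Sec. 2.3, and report it for asymmetric PPO in their Sec. 6. Their convergence theorem concerns tabular policies under a maximum depth, and they propose deep reinforcement learning as one way to scale it up. One would then like to let the penalty on tests determine the depth, and to discard the actors that unfold forever.

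There are reasons to expect such actors to be recognizable. The actor has no memory and finitely many actions. It does not choose the outcome of its tests, and the bounds can only shrink. We show that the loop formed by the actor and the bounds can nevertheless simulate any program. Our contributions are the following.

**Sec. 3.** With midpoint splits and a fixed number of features, finiteness of the tree is undecidable for linear actors. The failure occurs on every input, so restricting extraction to a dataset does not avoid it.

**Sec. 4.** For ReLU actors, three features suffice, even if the actor makes at most two tests on average on uniform inputs. Two features suffice when quartile splits are available and ties are broken in a prescribed order.

**Sec. 5.** With at most two features and midpoint splits, finiteness is decidable. This is the setting of the toy tasks of Kohler et al. One more feature, or two more thresholds, makes the problem undecidable.

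**Without a maximum depth, being an IBMDP actor does not certify that a model has a finite tree, and in general this property cannot be checked.**

## 2. Preliminaries

### 2.1 Iterative bounding MDPs

Inputs lie in $[0,1]^d$, and there are at least two classes $C_1,C_2$. An observation is a box $\prod_k[L_k,U_k]$, with widths $w_k=U_k-L_k$. The first observation is $[0,1]^d$.

A *base action* predicts a class. An *information-gathering action* (IGA) is a pair $(k,v)$ with $k\le d$ and $v\in\{\frac1{p+1},\dots,\frac p{p+1}\}$. It cuts feature $k$ at $L_k+vw_k$, creating a lower and an upper child. The next observation is the child that holds the input. Thus $p=1$ gives midpoint splits and $p=3$ gives quartile splits.

Rewards matter only in Corollary 3.2 and Sec. 7. An IGA earns $\zeta$. A prediction earns $1$ if correct and $-1$ otherwise, after which the box is reset and a fresh example is drawn. The expected return with discount $\gamma\in(0,1)$ is denoted by $J$.

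### 2.2 Extracting a decision tree from an actor

A *ReLU actor* $\pi$ consists of a feed-forward ReLU network with rational weights, mapping $(L,U)$ to one logit per action, and an order on the actions. It plays the action of largest logit and breaks ties by that order. It is *linear* if its logits are linear functions of $(L,U)$. All arithmetic is exact.

The extracted tree $\mathcal T(\pi)$ has root $[0,1]^d$. A node where $\pi$ plays an IGA has the two corresponding children. A node where it predicts is a leaf. For fixed $d$ and $p$, we study the following problem.

> $\mathrm{FINITE}(d,p)$: given a ReLU actor $\pi$, is $\mathcal T(\pi)$ finite?

An actor is *tie-free* if its largest logit is unique at every node of its tree. A tree is a *decision list* if its internal nodes lie on one path from the root.

### 2.3 Counter machines

A two-counter machine has finitely many states and two counters $c_1,c_2\in\mathbb N$. One state is halting. Every other state either increments a counter, or tests a counter and decrements it if it is positive.

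We describe the machine by its transitions. A transition $e$ has a source, a target, a guard (none, $c_i=0$ or $c_i>0$), and counter changes $\delta_1(e),\delta_2(e)\in\{-1,0,1\}$, at most one of which is nonzero. Exactly one transition is enabled in each non-halting configuration.

We use two theorems of Minsky (1967). It is undecidable whether a given machine halts from zero counters. There is also a fixed machine for which it is undecidable whether it halts from given initial counters.

## 3. Extraction from linear actors

One might hope that a simple enough actor avoids the problem. Our first result shows that removing all hidden layers is not enough.

**Theorem 3.1.** *There is a constant $d_0$ such that, for all $d\ge d_0$ and all odd $p$, $\mathrm{FINITE}(d,p)$ is undecidable for linear actors. This holds for tie-free actors that use only midpoint splits and play the same sequence of actions on every input.*

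A group of features acts as a clock, and each counter is the logarithm of a ratio of widths. The counter increases when its own features are halved, and decreases when the clock is. The only nonlinearity needed is the choice of the largest logit. All proofs are in Appendix A.

**Corollary 3.2.** *Let $d\ge d_0$ and let $p$ be odd. Fix any classification task on which predicting $C_1$ has mean reward different from $\zeta$. It is undecidable whether a linear actor has return $\zeta/(1-\gamma)$, the return of never predicting.*

## 4. Extraction from ReLU actors with few features

### 4.1 Three features

**Theorem 4.1.** *Let $d\ge3$ and $p\ge1$. From a two-counter machine one can compute a tie-free ReLU actor $\pi$, whose tree is a decision list, such that:*

1. *$\mathcal T(\pi)$ is finite if and only if the machine halts from zero counters;*
2. *$\pi$ predicts $C_2$ on some input if and only if the machine halts from zero counters;*
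3. *on a uniformly random input, $\pi$ plays at most two IGAs in expectation before predicting.*

The position of a fixed rational point inside the box records how often each feature has been split, modulo a constant. These three residues carry the finite control, and the two ratios of widths carry the counters.

Item 3 shows that the penalty $\zeta$ charges these actors for very few tests, however deep their trees are. Item 2 concerns a basic safety check: can the model ever output a given class? This is easy for an explicit DT and decidable for a ReLU network used directly as a classifier (Katz et al., 2017). For a ReLU network used as an IBMDP actor, it is undecidable.

### 4.2 Two features

With two features only one ratio of widths is left, so the previous construction fails. Finer thresholds provide a different kind of memory.

**Theorem 4.2.** *If $4$ divides $p+1$, in particular if $p=3$, then $\mathrm{FINITE}(2,p)$ is undecidable. This holds for actors whose trees are decision lists and which use one fixed tie-breaking order.*

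Splits at $3/4$ make the ratio $w_1/w_2$ equal to $3^a/2^j$. The exponent $a$ can be huge while the ratio stays bounded. The actor copies the ratio into the offset between the two intervals, and then consumes its binary digits one at a time. The last digits reveal $a$ modulo a power of two. The number of digits serves as a loop counter for multiplying $a$ by a rational, up to a bounded error. The next reading corrects that error.

## 5. A decidable case: two features and midpoint splits

**Theorem 5.1.** *Let $d\le2$ and $p=1$. If the tree of a ReLU actor is infinite, it has an infinite branch whose sequence of features and outcomes is ultimately periodic. Consequently, $\mathrm{FINITE}(1,1)$ and $\mathrm{FINITE}(2,1)$ are decidable.*

Call $M(\pi)\in\mathbb N$ a *lossless maximum depth* if it is defined for every actor and bounds the depth of $\mathcal T(\pi)$ whenever that tree is finite.

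**Corollary 5.2.** *Let $d\ge2$ and let $p+1$ be a power of two. The following are equivalent for ReLU actors:*

1. *$\mathrm{FINITE}(d,p)$ is decidable;*
2. *there is a computable lossless maximum depth;*
3. *$d=2$ and $p=1$.*

*There is also no computable lossless maximum depth in any of the settings of Theorems 3.1, 4.1 and 4.2.*

In these settings, the depth of a finite extracted tree is therefore not bounded by any computable function of the actor's description length.

## 6. Related work

**Decision trees and MDPs.** Topin et al. (2021) introduced the extraction procedure and also experimented with a depth limit. Kohler et al. (2023) gave guarantees for the depth-limited supervised case, and later a practical dynamic programming method (Kohler et al., 2025). The hardness results of Hyafil and Rivest (1976) and Andriushchenko et al. (2025) concern finding a good tree. Here the policy is already given. We know of no earlier result on the decidability of its extraction.

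**Undecidability of neural feedback loops.** Recurrent networks and piecewise affine maps of the plane can simulate Turing machines (Siegelmann and Sontag, 1995; Koiran et al., 1994). The closest result to ours is by Schilling and Zimmermann (2024), who prove that reachability is undecidable for neural control systems with three state variables. Their network outputs the next configuration of a counter machine, and their plant copies it into the state. An IBMDP actor cannot write to the state. It only selects one of $pd$ fixed subdivisions, and both outcomes are explored. Our results hold for this fixed plant, and include linear controllers.

**Borrowed techniques.** Counters stored as differences of increasing quantities are familiar from one-way multihead automata (Rosenberg, 1966). A boundary between dimensions two and three also appears for systems with piecewise constant derivatives (Asarin et al., 1995). Theorem 4.2 uses the prime-exponent encoding of Minsky (1967), residue-dependent affine maps in the manner of Conway (1972), and the bounded-remainder intervals of Hecke (1922).

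## 7. Discussion

**Maximum depth and precision.** Our results concern exact extraction. Forcing a prediction after $M$ tests always gives a finite tree. If all rewards lie in $[-1,1]$, this changes the return by at most $2\gamma^M/(1-\gamma)$, because the first $M$ steps are unchanged. What cannot be computed is a depth that loses nothing. Exact arithmetic is also essential, since at fixed precision there are finitely many observations.

**Trained actors.** Our weights are constructed, and we do not claim that training produces them. The results imply that an extraction guarantee without a depth limit must use some further property of the actor or of its training.

**Remaining cases.** We do not settle $d=1$ with $p\ge2$, nor $d=2$ with $p\ge2$ and $4\nmid p+1$. We also do not know whether Theorem 4.2 holds for tie-free actors.

## 8. Conclusion

Shrinking feature bounds give a memoryless actor enough storage for universal computation. As a result, termination of DT extraction is undecidable for linear actors with enough features, and for ReLU actors with three. For ReLU actors on dyadic grids with at least two features, the only decidable case is two features with midpoint splits. In the other cases, the maximum depth used by Kohler et al. cannot be replaced by a termination test.

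## A. Proofs

### A.1 Theorem 3.1: a linear actor simulates a counter machine

Take Minsky's fixed machine, with given initial counters.

**A cyclic program.** We first rewrite the machine as a fixed list of instructions of the form "if all registers in a set $G$ are zero, increment register $j$". The list is repeated, and every register is decremented after each pass.

The registers are the counters $c_1,c_2$, a flag $f_s$ for each state, and scratch registers $g_1,g_2$ and $h_e,h'_e$ for each transition $e$. At the start of a pass, the flag of the current state is $0$, the other flags are $1$, and the scratch registers are $0$. A pass runs as follows.

1. If the flag of the halting state is zero, stop.
2. For $i=1,2$, increment $g_i$ if $c_i=0$. Now $g_i=0$ exactly when $c_i>0$.
3. For each $e$, increment $h_e$ if its source flag is zero and its guard holds. By step 2, this is a conjunction of zero tests. Then increment $h'_e$ if $h_e=0$. Now $h'_e=0$ exactly for the enabled transition.
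4. Increment each flag that is zero.
5. For each $e$, under the condition $h'_e=0$, increment all flags except that of its target, and increment each $c_i$ exactly $1+\delta_i(e)$ times.
6. Increment each scratch register that is zero.

All registers are now positive. Decrementing them gives the encoding of the next configuration.

**The clock.** Let $n$ be twice the number of instructions. Use $n$ clock features, with widths $w_0,\dots,w_{n-1}$. In *phase* $t\in\{0,\dots,n-1\}$ at *scale* $\sigma$, the first $t$ of them have width $\sigma/2$ and the others have width $\sigma$.

Halving clock feature $t$ is called *tick $t$*. It leads to the next phase, and tick $n-1$ leads to phase $0$ at scale $\sigma/2$. We have $\sigma=w_{n-1}$. Define the linear forms
$$\chi_0=2w_0-w_{n-1},\qquad \chi_t=2(w_t-w_{t-1})\quad(t\ge1).$$
Then $\chi_t=\sigma$ in phase $t$, and $\chi_t=0$ in every other phase.

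**The registers.** Register $j$ has two features. Let $u_j,v_j$ be their widths multiplied by $2^{-b_j}$, where $b_j$ is the initial value of the register. The value $b\ge0$ is represented by $u_j=v_j=\sigma2^{-b}$. The root thus represents the initial configuration, and halving $\sigma$ decrements all registers. The total number $d_0$ of features does not depend on the initial counters.

Number the instructions from $0$. Instruction $i$, with condition set $G$ and target $j$, occupies phases $2i$ and $2i+1$. Give each of these phases a linear form $\varphi_t$ and an action $a_t$:
$$\varphi_{2i}=4\sum_{l\in G}(\sigma-v_l)+3v_j-4u_j,\qquad a_{2i}=\text{halve }u_j,$$
$$\varphi_{2i+1}=4u_j-3v_j,\qquad a_{2i+1}=\text{halve }v_j.$$
For the stop instruction, take any $j$ and let $a_{2i}$ be the prediction $C_1$.

Suppose that in phase $t$ the actor plays $a_t$ if $\varphi_t<0$, and ticks if $\varphi_t>0$. There are two cases.

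- If the condition fails, then $\varphi_{2i}\ge2\sigma-v_j>0$ and $\varphi_{2i+1}=v_j>0$. The actor ticks twice.
- If it holds, then $\varphi_{2i}=-v_j$, so the actor stops or halves $u_j$. In the latter case $\varphi_{2i}$ becomes $v_j$, and the actor ticks. Now $\varphi_{2i+1}=-v_j$, so it halves $v_j$. This makes $\varphi_{2i+1}$ positive, and it ticks again.

In both cases the instruction is executed correctly, and the form of the current phase is never zero.

**The logits.** Since $0<u_j\le v_j\le\sigma$ throughout, there is an integer $K$ with $\varphi_t<K\sigma$ for all $t$. Give tick $t$ the logit $\varphi_t-K(\sigma-\chi_t)$. Give every other action $a$ the logit
$$-\sigma+\sum_{t:\,a_t=a}\chi_t .$$
These logits are linear in the widths. In phase $t$, tick $t$ has logit $\varphi_t\ne0$, action $a_t$ has logit $0$, and all other logits are negative. The actor is therefore tie-free and behaves as supposed.

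Midpoint splits exist for odd $p$, and their two children have equal widths. So every branch carries the same sequence of actions, and this sequence is finite exactly when the machine halts. Additional features are ignored. ∎

### A.2 Corollary 3.2: the return

Let $\bar R$ be the mean reward of predicting $C_1$. If the actor of A.1 never predicts, its return is $\zeta/(1-\gamma)$. If it predicts after $\tau$ IGAs, then
$$J=\frac{\zeta}{1-\gamma}+\frac{\gamma^\tau(\bar R-\zeta)}{1-\gamma^{\tau+1}}\ne\frac{\zeta}{1-\gamma}.\qquad∎$$

### A.3 From polyhedral rules to ReLU actors

**Lemma A.1.** *Let $a_1,\dots,a_n$ be distinct actions other than $C_1$. Let $Z_1,\dots,Z_n$ be finite unions of closed rational polyhedra. One can compute a ReLU actor that, at observation $o$, plays the first $a_i$ with $o\in Z_i$, and plays $C_1$ if there is none.*

*Proof.* Write each polyhedron as $\{F_1\le0,\dots,F_l\le0\}$, with integer affine forms. Let $\Delta_i$ be the minimum of $\sum_j\max(F_j,0)$ over the polyhedra of $Z_i$, or $1$ if there are none. It is computed by a ReLU network, is nonnegative, and vanishes exactly on $Z_i$.

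Give $a_i$ the logit $-\Delta_i$, give $C_1$ the logit $0$, and give all other actions the logit $-1$. Break ties in the order $a_1,\dots,a_n,C_1$. ∎

### A.4 Theorem 4.1: three features

Only features $1,2,3$ are used. Let $q=p+1$. We may assume that the machine has a transition. Number its states $0,\dots,S-1$, with initial state $0$. Give each transition $e$ two private numbers $a_e<b_e$, so that all these numbers fill $\{S,\dots,m-1\}$.

**Reading residues.** Put
$$\xi=\frac{q-1}{q^m-1},\qquad y_r=q^r\xi\quad(0\le r<m).$$
Say that feature $k$ has *residue* $r$ if $L_k+y_rw_k=\xi$. At the root, all residues are $0$.

To *advance* feature $k$, play $(k,1/q)$ if $r<m-1$, and play $(k,p/q)$ if $r=m-1$. In the first case $0<y_r<1/q$, and in the second $p/q<y_r<1$. So exactly one child contains $\xi$ in coordinate $k$. That child has width $w_k/q$ and residue $r+1 \bmod m$, because $qy_{m-1}-p=y_0$. The other child has no residue and will be a leaf.

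After $n_k$ advances, feature $k$ has width $q^{-n_k}$ and residue $r_k=n_k\bmod m$. Let $t_k=\lfloor n_k/m\rfloor$, and represent the counters by $c_i=t_{i+1}-t_1$. Given the residues, their tests are closed linear conditions:
$$c_i=0\iff q^{r_{i+1}}w_{i+1}=q^{r_1}w_1,\qquad c_i>0\iff 2q^{r_{i+1}}w_{i+1}\le q^{r_1}w_1.$$

**Waypoints.** A transition $e$ from $s$ to $s'$ is executed by moving the residue triple through the waypoints
$$(s,s,s)\to X^e\to Y^e\to(s',s',s').$$
On each leg we advance feature 1 until it reaches its new residue, then feature 2, then feature 3.

In coordinate $k$, choose $(X^e_k,Y^e_k)$ to be either $(a_e,b_e)$ or $(b_e,a_e)$. Over the three legs, the first choice raises $t_k$ by one and the second raises it by two. To increment $c_i$, make the second choice only in coordinate $i+1$. To decrement $c_i$, make it in the two other coordinates. To change nothing, make it nowhere.

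In each coordinate, every residue belongs to exactly one waypoint. The actor applies the first of the following rules that fits.

1. If $r_2$ and $r_3$ belong to the same waypoint $W$, predict $C_2$ when $W$ is the halting state. Otherwise let $W'$ be the next waypoint, found by testing the counters when $W$ is a state. Advance feature 1 if $r_1\ne W'_1$, and feature 2 if $r_1=W'_1$.
2. If $r_1$ and $r_2$ belong to the same waypoint, advance feature 3.
3. Advance feature 2.

Consider a leg from $W$ to $W'$. Rule 1 applies at $(r_1,W_2,W_3)$ until feature 2 first moves. If $W$ is a state, no $t_k$ changes before that move, because $W_1<W'_1$. The counter tests therefore keep selecting the same $W'$. Next, rule 3 applies at $(W'_1,r_2,W_3)$ for $r_2\notin\{W_2,W'_2\}$. Finally, rule 2 applies at $(W'_1,W'_2,r_3)$ for $r_3\ne W'_3$. So the rules execute each leg, and hence simulate the machine.

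**The network.** Listing all residue triples and test results expresses the rules by closed polyhedra. Apply Lemma A.1. The tree is a path, possibly ending in a $C_2$ leaf, with $C_1$ leaves attached. This proves items 1 and 2. The path node at depth $t$ has volume $q^{-t}$, and $\sum_{t\ge0} q^{-t}\le2$. This proves item 3.

It remains to remove ties. Each node lies in at most one set $Z_i$. At a node, let $n$ be the largest number of splits undergone by one feature. All bounds lie in $q^{-n}\mathbb Z$, so every nonzero $\Delta_i$ is at least $q^{-n}$. That feature has width at most $pq^{-n}$, so $q^{-n}>\min_kw_k/q$. Replacing the logit of $C_1$ by $-\min_kw_k/(2q)$ thus preserves the tree and makes the actor tie-free. ∎

### A.5 Theorem 4.2: two features and quartile splits

The main step realizes residue-dependent affine maps with an error that does not depend on the modulus.

**Lemma A.2.** *There is an absolute integer $c\ge1$ with the following property. Let $d=2$ and $4\mid p+1$. Let $P\ge2$ be a power of two. Let a table assign to each residue modulo $P$ either "stop" or a pair $(r,\delta)\in\{1,\dots,5\}\times\mathbb Q$.*

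*One can compute $a_{\min}$ and, for each integer $a_0\ge a_{\min}$, a ReLU actor whose tree is a decision list. Its path determines integers $a_0\le a_1\le\cdots$. This sequence ends at $a_t$ if the entry of $a_t$ is "stop". If the entry is $(r,\delta)$, the sequence continues with*
$$\left|a_{t+1}-\left(1+\tfrac1r\right)a_t-\delta\right|\le c.$$
*The tree is finite exactly when the sequence ends. The tie-breaking order does not depend on the table or on $a_0$.*

*Proof.* **Coordinates and moves.** Put
$$z=\frac{L_1-L_2}{w_2},\qquad \rho=\frac{w_1}{w_2},\qquad h=\log_2\rho,\qquad\theta=\log_23.$$
We call $h$ the *height*. An affine condition on $(z,\rho)$ becomes a linear condition on the box after multiplication by $w_2$. We use five moves, each consisting of an IGA and an intended child.

| Move | IGA | Intended child | New $(z,\rho)$ |
|---|---|---|---|
| $\mathsf Q$ | $(1,1/4)$ | lower | $(z,\ \rho/4)$ |
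| $\mathsf H$ | $(2,1/2)$ | the one with $0<z<1$ | $(2z\bmod1,\ 2\rho)$ |
| $\mathsf A$ | $(1,3/4)$ | lower | $(z,\ 3\rho/4)$ |
| $\mathsf D$ | $(1,1/2)$ | lower | $(z,\ \rho/2)$ |
| $\mathsf W$ | $(1,1/2)$ | upper | $(z+\rho/2,\ \rho/2)$ |

Along the intended path, $\rho=3^a/2^j$, where $a$ is the number of $\mathsf A$ moves so far. Write $2^b$ for the reduced denominator of $z$.

Define $s$ by $2^s=4P$, and let $G=2^{-s-1}\mathbb Z$. The order of $3$ modulo $2^s$ is $P$. Hence the number $z_a=(3^a\bmod2^s)/2^s$ determines $a\bmod P$.

For $r=0,\dots,5$, let *door $r$* be the interval
$$I_r=\left[\log_2\left(1+\tfrac r6\right),\ \log_2\left(1+\tfrac{r+1}6\right)\right)\subset[0,1).$$
An $\mathsf A$ move rotates $h\bmod2$ by the irrational number $\theta$. By density and compactness, repeated $\mathsf A$ moves bring $h\bmod 2$ into any chosen door within an absolute number $c_0$ of steps. Fix an even integer $h_0>s+c_0+2$.

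We will choose a positive integer $\Lambda$, and an integer $B\in[0,\Lambda]$ for each table entry $(r,\delta)$. Put $\Lambda_r=\Lambda+50r$ and $\bar h=\Lambda+300$. Also put
$$\varepsilon_1=2\theta-3,\quad\varepsilon_2=8-5\theta,\quad E_1=[0,\varepsilon_1),\quad E_2=[\varepsilon_1,\varepsilon_1+\varepsilon_2).$$
With $K_1=8r-2$ and $K_2=3r-1$, we have
$$K_1\varepsilon_1+K_2\varepsilon_2=(r+1)\theta-2.\tag{1}$$

**Rules.** Every rule requires $0\le z\le1$ and $h\ge-h_0$.

*Descent.* This rule applies if $z=z_a$ for some residue $a$, with the parameters $(r,B)$ of its table entry. It also applies, with $(r,B)=(0,0)$, if $z$ is an odd multiple of $2^{-s-1}$ and $h\le\bar h$.

- If $h>B$, play $\mathsf Q$.
- If $0<h<B$, play $\mathsf A$.
- If $h<0$ and $h\bmod2\notin I_r$, play $\mathsf A$.
- If $h<0$ and $h\bmod2\in I_r$, play $\mathsf Q$ when $h>1-h_0$, and $\mathsf W$ otherwise.

For a "stop" entry, the rule only prescribes $\mathsf Q$ when $h>0$.

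*Ascent.* Play $\mathsf H$ if $h\ge\bar h$. Also play $\mathsf H$ if $h\le\bar h$, $z-\rho\in G$ and $h\bmod1\in I_r$, where either $r=0$ or $h<\Lambda_r$.

*Loop $r$, for $r=1,\dots,5$.* This rule applies if $\Lambda_r-40\le h\le\Lambda_r+1$.

- If $h\bmod1\in E_i$, play $\mathsf D$ when $h>\Lambda_r+\theta-1-K_i$, and $\mathsf A$ otherwise.
- If $h\bmod1\notin E_1\cup E_2$, play $\mathsf H$ when $h<\Lambda_r$, and $\mathsf A$ otherwise.

When rules disagree, IGAs take priority in the order of the table of moves: $\mathsf Q$ first, then $\mathsf H$, then the others. When no rule applies, the node is a leaf.

The periodic conditions are used only on bounded ranges. All height conditions therefore compare $\rho$ with finitely many rational constants. Choose $a_{\min}$ so large that, for $a\ge a_{\min}$, no ratio $3^a/2^j$ equals one of these constants, and $\theta a>\bar h+s+2$. Then
$$j>s+2\quad\text{whenever }h\le\bar h.\tag{2}$$
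Every node with $a\ge a_{\min}$ avoids the boundaries of the height conditions, so we may replace these conditions by their closures. Lemma A.1 then applies.

**Initialization.** A *checkpoint* is a node with $\rho=3^a/2^s$ and $z=z_a$. From the root, play $\mathsf A$ exactly $a_0$ times, then $\mathsf W$, then $\mathsf H$ until $j=s$. This reaches a checkpoint with $a=a_0$.

Add the finitely many preceding nodes, as single points, to the sets of Lemma A.1. Restrict the three rules above to boxes whose $w_2$ is at most its value at this checkpoint. The unintended children along this initial path are then leaves: the last one has $z\notin[0,1]$, and the others have too large a $w_2$.

**From one checkpoint to the next.** Start at a checkpoint with exponent $a$. For a "stop" entry, $\mathsf Q$ is played until $h<0$. There $z\in G$ and $z-\rho\notin G$ by (2), so the path ends. For an entry $(r,\delta)$ there are four stages. Below, $O(1)$ denotes an absolute constant.

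*Stage 1: addition.* The descent rule runs until it plays $\mathsf W$. Above height $B$, its move $\mathsf Q$ has priority. Below height $B$, no loop applies, and neither does the ascent rule, by (2). The choice of $h_0$ ensures that door $r$ is reached before the height falls to $-h_0$, and that $z<1$ after $\mathsf W$. Each $\mathsf A$ lowers the height by $2-\theta$, so the exponent becomes
$$\tilde a=a+\frac B{2-\theta}+O(1).$$

*Stage 2: entering the loop.* After $\mathsf W$ we have $z-\rho\in G$, $b=j$ and $h\bmod1\in I_r$. The move $\mathsf H$ preserves these properties. By (2) the descent rule does not apply, and $\mathsf H$ has priority over the moves of the lower loops. So the height rises to $(\Lambda_r,\Lambda_r+1)$. At that point $b=j=\theta\tilde a-\Lambda+O(1)$.

*Stage 3: multiplication.* The first move of loop $r$ is $\mathsf D$ or $\mathsf A$. From then on $j>b$, so $z-\rho\notin G$ and the ascent rule is off. Since $K_i\le38$, the height stays in the range of the loop. Only $\mathsf H$ changes $b$, lowering it by one. The descent rule takes over when $b=s+1$. Writing $n_{\mathsf H},n_{\mathsf D},n_{\mathsf A}$ for the numbers of moves in the loop, we get
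$$n_{\mathsf H}=\theta\tilde a-\Lambda-s+O(1).\tag{3}$$

Cut the loop into blocks, each ending with an $\mathsf A$. Blocks have bounded length. The value $\mu=h\bmod1$ is constant within a block, and rotates by $\theta$ between blocks. Because $\varepsilon_1+\varepsilon_2<2-\theta<1/2$, consecutive blocks cannot both have $\mu\in E_1\cup E_2$.

A block with $\mu\notin E_1\cup E_2$ plays its $\mathsf A$ from a height in $(\Lambda_r,\Lambda_r+1)$. Hence, apart from the first and last blocks, a block with $\mu\in E_i$ starts in $(\Lambda_r+\theta-2,\Lambda_r+\theta-1)$ and plays $\mathsf D$ exactly $K_i$ times.

To count these blocks, let $\{\cdot\}$ denote the fractional part and let $e_i$ be the left endpoint of $E_i$. Then
$$\mathbf 1_{E_i}(\mu)=\varepsilon_i+\{\mu-e_i-\varepsilon_i\}-\{\mu-e_i\}.$$
Modulo $1$ we have $\varepsilon_1\equiv2\theta$ and $\varepsilon_2\equiv-5\theta$. Summed along the rotation, the fractional parts therefore telescope, with error at most $5$. So $\varepsilon_in_{\mathsf A}+O(1)$ blocks have $\mu\in E_i$. By (1),
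$$n_{\mathsf D}=\big((r+1)\theta-2\big)n_{\mathsf A}+O(1).$$
The total change of height is $n_{\mathsf H}-n_{\mathsf D}+(\theta-2)n_{\mathsf A}=O(1)$. Hence
$$n_{\mathsf H}=r\theta\,n_{\mathsf A}+O(1).\tag{4}$$
This estimate holds for every prefix of the loop, so it also shows that $b=s+1$ is reached.

*Stage 4: reading.* The descent rule now runs with $(r,B)=(0,0)$. It adds at most $c_0$ to the exponent, giving a value $a'$, and plays $\mathsf W$ in door $0$. The ascent rule then plays $\mathsf H$ through all the loops, with $b=j$.

When $b=s+1$, the height exceeds $\bar h$ by (2), so $\mathsf H$ is played once more. By then at least $s+1$ doublings have occurred, so $z-\rho$ is an integer. As $j=s$, this node is a checkpoint with exponent $a'$.

Combining Stage 1 with (3) and (4) gives
$$a'=\left(1+\frac1r\right)\left(a+\frac B{2-\theta}\right)-\frac{\Lambda+s}{r\theta}+O(1).$$
Choose the integer $B$ within distance $1$ of
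$$(2-\theta)\left(\frac{r\delta}{r+1}+\frac{\Lambda+s}{(r+1)\theta}\right).$$
The coefficient of $\Lambda$ lies strictly between $0$ and $1$. So a computable, large enough $\Lambda$ gives $0\le B\le\Lambda$ for all entries. With this choice, $a'=(1+1/r)a+\delta+O(1)$, as required.

**Unintended children are leaves.** The unintended child of $\mathsf H$ has $z\notin[0,1]$, and that of $\mathsf W$ has $h<-h_0$. For $\mathsf Q$, $\mathsf D$ or $\mathsf A$ played at $\rho\ge4$, it has $z>1$.

The remaining case is $\mathsf Q$ or $\mathsf A$ played in a descent at $\rho<4$, with $z\in G$. The unintended child $(z',\rho')$ is then $(z+\rho/4,\,3\rho/4)$ or $(z+3\rho/4,\,\rho/4)$. It lies below all loops. By (2), neither $z'$ nor $z'-\rho'=z\mp\rho/2$ belongs to $G$. No rule applies to it. ∎

**Proof of Theorem 4.2.** Encode the counters of a machine by $N=2^e3^{c_1}5^{c_2}$, where $e\ge0$ is arbitrary. We implement its instructions using only the multipliers $1+1/r\in\{2,\frac32,\frac43,\frac54,\frac65\}$ and tests of whether $N$ is an integer.

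- To increment $c_1$, multiply by $2$ and $\frac32$.
- To increment $c_2$, multiply by $2$, $2$ and $\frac54$.
- To test and decrement $c_1$, multiply by $\frac43$. If the result is not an integer, then $c_1$ was zero; restore it by multiplying by $\frac32$.
- To test and decrement $c_2$, multiply by $\frac65$ and $\frac43$. If the result is not an integer, then $c_2$ was zero; restore it by multiplying by $\frac54$.

Throughout, $N\in\frac1{15}\mathbb Z$. We obtain a program with control states $\sigma\in\{1,\dots,S\}$. From $\sigma$ and $N\bmod1$, it either stops or selects a multiplier $1+1/r$ and a next state $\sigma'$.

Choose a power of two $P>45c(S+1)$. Say that an integer $a$ *represents* $(N,\sigma)$ if
$$|a-PN-3c\sigma|\le c.$$
In that case $\eta=a-PN$ lies in $(0,P/15)$, while $PN\in\frac P{15}\mathbb Z$. So $a\bmod P$ determines $\eta$, $\sigma$ and $N\bmod1$.

Give this residue the entry "stop" if the program stops. Otherwise give it the entry
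$$\Big(r,\ \ 3c\sigma'-\big(1+\tfrac1r\big)\eta\Big).$$
Residues that represent nothing get "stop". By Lemma A.2, if $a_t$ represents a non-stopping configuration, then $a_{t+1}$ represents the next one.

Start from $N=2^e$, with $e$ large enough that a representative $a_0$ is at least $a_{\min}$. The resulting tree is finite exactly when the machine halts from zero counters. ∎

### A.6 Theorem 5.1: infinite trees have periodic branches

Enumerating the activation patterns of the network gives finitely many integer affine forms whose signs, in $\{-,0,+\}$, determine the action. Write each of them as
$$F=\ell(L)+\beta_1w_1+\beta_2w_2,\qquad\ell(L)=\alpha_0+\alpha_1L_1+\alpha_2L_2.$$
A branch is a word of letters $(k,b)$ with $b\in\{0,1\}$. The letter $(k,b)$ halves $w_k$ and adds $b$ times the new width to $L_k$. Fix an infinite branch, and let $x$ be the limit of $L$ along it.

**Only one feature is split infinitely often.** This case includes $d=1$. Say it is feature 1, and treat the final bounds of the other feature as constants.

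If $x_1$ is rational, its binary digits are ultimately periodic, and so is the branch. If $x_1$ is irrational, every form involving $L_1$ has a nonzero limit. Its sign is then constant under all further splits of feature 1 from a deep enough node. The other forms do not depend on the outcomes. Replacing all later outcomes by $0$ gives an ultimately periodic infinite branch.

From now on, both widths tend to zero. Call a form *active* if $\ell(x)=0$. Inactive forms have constant sign on all descendants of a deep enough node, and we work below that node.

**Some value of $w_1/w_2$ occurs infinitely often.** For an active form, $\ell(L)=\ell(L)-\ell(x)=O(\max_kw_k)$. Moreover, $\ell(L)$ is an integer multiple of $\min_kw_k$. Consider the vector
$$V=\big((\ell(L))_{F\text{ active}},\,w_1,\,w_2\big).$$
At nodes with the recurring ratio, $V/w_1$ takes finitely many values. So $V$ at some node is a positive multiple of $V$ at an earlier node. Each letter acts linearly on $V$, and the active forms are linear in $V$. The word between these two nodes can therefore be repeated forever.

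**No value occurs infinitely often.** The ratio changes by a factor of two at each step, so by symmetry we may assume $w_1/w_2\to0$. Put $y_k=(x_k-L_k)/w_k\in[0,1]$. The letter $(k,b)$ maps $y_k$ to $2y_k-b$, and each active form equals
$$F=(\beta_1-\alpha_1y_1)w_1+(\beta_2-\alpha_2y_2)w_2.\tag{5}$$

We claim that $x_k$ is rational whenever some active form has $\alpha_k\ne0$. Suppose not. The equation $\ell(x)=0$ then forces both coordinates of $x$ to be irrational. Consequently, every active form with $\ell\not\equiv0$ has $\alpha_2\ne0$. Let $\alpha$ be the product of these coefficients, and write $\|\cdot\|$ for the distance to $\mathbb Z$.

Infinitely often, a split of feature 1 is followed by a split of feature 2. The action has changed, so some form has changed sign. Forms with $\ell\equiv0$ eventually have constant sign. Late in the branch, the form that changes is therefore active with $\ell\not\equiv0$. It changed by $O(w_1)$, so $|F|=O(w_1)$. By (5), there is a constant $C$ such that, at every such switch,
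$$\|\alpha y_2\|\le C\,w_1/w_2.$$
This inequality persists through the following run of splits of feature 2, since its right side doubles and its left side at most doubles.

Every late value of $y_2$ arises in such a run. After $n$ splits of feature 2, we have $y_2\equiv2^nx_2\pmod1$. Hence $\|2^n\alpha x_2\|\to0$. A distance below $1/4$ doubles exactly when $n$ increases, so this sequence is eventually zero. Then $x_2$ is rational, a contradiction. The claim follows.

Each $y_k$ that occurs in (5) thus takes finitely many values. Once $w_1/w_2$ is below some constant, these values alone determine the signs in (5). Go past the point after which the ratio stays below that constant. Choose two nodes with the same values of these $y_k$, the later one having the smaller ratio. Repeating the word between them repeats these values and only lowers the ratios. It therefore gives an ultimately periodic infinite branch.

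**The algorithm.** Given finite words $u$ and $v$, with $v$ nonempty, we can decide whether $uv^\omega$ is a branch. For each prefix $v'$ of $v$, the value of a form after $uv^tv'$ is $A+B2^{-it}+C2^{-jt}$. Here $A,B,C$ are computable rationals, and $i,j$ count the splits of each feature in $v$. The sign of this expression is constant beyond a computable $t$, so finitely many checks suffice.

Run the extraction procedure in parallel with a search over all pairs $(u,v)$. If the tree is finite, extraction ends. Otherwise König's lemma gives an infinite branch, hence an ultimately periodic one, and the search succeeds. ∎

### A.7 Corollary 5.2: lossless maximum depth

Given a computable lossless $M$, expand $\mathcal T(\pi)$ to depth $M(\pi)$. The tree is finite exactly when no node at that depth plays an IGA. This argument applies to any class of actors, so it proves the last statement of the corollary.

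Conversely, if finiteness is decidable, output the depth of the tree when it is finite, and $0$ otherwise. Thus items 1 and 2 are equivalent. They hold for $(d,p)=(2,1)$ by Theorem 5.1. They fail for $d\ge3$ by Theorem 4.1, and for $d=2$ with $p+1\in\{4,8,16,\dots\}$ by Theorem 4.2. ∎
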